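# A one-dimensional analysis of following the expected leader

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Vempala showed that an optimization oracle, queried at randomly perturbed objectives, solves online linear optimization nearly as well as the best fixed solution. We give a simpler proof of their main theorem. Concavity reduces each period to a cost along one coordinate axis, where the algorithm's expected cost is the slope of a chord. The proof needs no auxiliary algorithm, coupling or volume estimate, and it improves the failure probability. We also recover their multiplicative guarantee.

## 1 Introduction

Kalai and Vempala [8, 9] study the following problem:

> A convex set $S\subset\mathbb{R}^n$ is known, and cost vectors $c_1,c_2,\ldots$ are fixed but hidden. In period $j$ we pick $x_j\in S$, then learn $c_j$ and pay $c_j\cdot x_j$.

Write $c_{1\ldots j}=c_1+\cdots+c_j$, with $c_{1\ldots 0}=0$. We compare

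$$\text{cost}_t=\sum_{j=1}^t c_j\cdot x_j\qquad\text{with}\qquad \text{min-cost}_t=\min_{x\in S}c_{1\ldots t}\cdot x .$$

Throughout, $|c_j|_1\le 1$, and $D>0$ bounds the $L_1$ diameter of $S$. Access to $S$ is through a measurable oracle $M$, which returns a point $M(y)\in S$ minimizing $y\cdot x$.

### 1.1 Follow the expected leader

Their algorithm averages the oracle's answers at random points near the total cost so far.

> **FEL**$(\mu,s)$. In period $j$:
> 1. Draw fresh independent samples $r_1,\ldots,r_s$ from $\mu$.
> 2. Play $x_j=\frac1s\sum_{i=1}^s M(c_{1\ldots j-1}+r_i)$.

The main theorem of [8] is the following, stated there with the larger failure probability $e^{-st\epsilon^2/2}$.

**Theorem 1.** *Let $\epsilon>0$ and take $\mu$ uniform on $[-1/\epsilon,1/\epsilon]^n$. For every cost sequence and all $s,t\ge1$, except with probability at most $e^{-9st\epsilon^2/8}$, FEL$(\mu,s)$ has*

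$$\text{cost}_t\le \text{min-cost}_t+D(\epsilon t+1/\epsilon).$$

At $\epsilon=1/\sqrt t$ the regret is at most $2D\sqrt t$. We also prove the multiplicative companion of this theorem, with explicit constants.

**Theorem 2.** *Let $0<\epsilon\le1$ and take $\mu$ with density proportional to $e^{-\epsilon|x|_1/2}$. Suppose every $c_j\cdot x$ is nonnegative on $S$. For all $s,t\ge1$, FEL$(\mu,s)$ has*

$$\text{cost}_t\le(1+\epsilon)\,\text{min-cost}_t+4D(1+\ln n)/\epsilon,$$

*except with probability at most $\exp\left(-\frac{s\epsilon^2}{12}\left(\frac{\text{min-cost}_t}{D}+\frac{2(1+\ln n)}{\epsilon}\right)\right)$.*

The idea is to charge each period's expected cost to the growth of the perturbed offline optimum. The cost is linear in $c_j$ and the growth is concave in $c_j$. The worst $c_j$ is therefore a vertex of the $L_1$ ball, and only one coordinate of the noise matters.

## 2 Analysis

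Let $r$ have distribution $\mu$, and put

$$f(y)=\min_{x\in S}y\cdot x,\qquad F(a)=E[f(a+r)].$$

As a minimum of linear functions, $f$ is concave, and hence so is $F$. For every $a$,

$$f(a+r)-f(r)\le (a+r)\cdot M(a)-r\cdot M(r)\le f(a)+D|r|_\infty .$$

Thus the total growth of $F$ over $t$ periods is

$$F(c_{1\ldots t})-F(0)\le\text{min-cost}_t+D\,E|r|_\infty. \tag{1}$$

Now restrict $f$ to a line, setting $\phi(\theta)=f(z+\theta c)$. The affine function $\tau\mapsto(z+\tau c)\cdot M(z+\theta c)$ lies above $\phi$ and touches it at $\tau=\theta$. So $\phi'(\theta)=c\cdot M(z+\theta c)$ wherever the derivative exists. Since $S$ is bounded, $\phi$ is Lipschitz and is the integral of its derivative:

$$\int_0^L c\cdot M(z+\theta c)\,d\theta=\phi(L)-\phi(0). \tag{2}$$

When $|c|_1\le1$, the values of $c\cdot x$ on $S$ lie in an interval of length $D$. In particular, any two slopes of $\phi$ differ by at most $D$.

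### 2.1 Additive lemma

**Lemma 1.** *For $\mu$ as in Theorem 1, any $a$, and any $c$ with $|c|_1\le1$,*

$$E[c\cdot M(a+r)]\le F(a+c)-F(a)+\epsilon D/4 .$$

*Proof.* The left side is linear in $c$ and the right side is concave. So it is enough to treat the vertices $c=\pm e_i$ of the $L_1$ ball.

Condition on all coordinates of $r$ but the $i$th. Then $a+r=z+\theta c$, where $z$ is fixed and $\theta$ is uniform on $[0,L]$ with $L=2/\epsilon$. By (2), the mean of $c\cdot M(a+r)$ is the chord slope

$$\frac{\phi(L)-\phi(0)}{L}.$$

The mean of $f(a+c+r)-f(a+r)$ is an average of nearby chord slopes,

$$\int_0^L\frac{\phi(\theta+1)-\phi(\theta)}{L}\,d\theta=\int_0^1\frac{\phi(L+\theta)-\phi(\theta)}{L}\,d\theta,$$

since both sides equal $\frac1L\big(\int_L^{L+1}\phi-\int_0^1\phi\big)$. The first mean exceeds the second by

$$\frac1L\int_0^1\Big[\big(\phi(\theta)-\phi(0)\big)-\big(\phi(L+\theta)-\phi(L)\big)\Big]d\theta\le\frac1L\int_0^1D\theta\,d\theta=\frac{\epsilon D}{4}.$$

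Averaging over the other coordinates completes the proof. □

### 2.2 Multiplicative lemma

**Lemma 2.** *For $\mu$ as in Theorem 2, any $a$, and any $c$ with $|c|_1\le1$ and $c\cdot x\ge0$ on $S$,*

$$(1-\epsilon/4)\,E[c\cdot M(a+r)]\le F(a+c)-F(a).$$

*Proof.* Let $0\le\theta\le1$. By the triangle inequality, the density of $r+\theta c$ is everywhere at least $e^{-\epsilon\theta/2}\ge1-\epsilon\theta/2$ times that of $r$. Using (2) with $L=1$ and then $c\cdot M\ge0$,

$$F(a+c)-F(a)=\int_0^1E[c\cdot M(a+r+\theta c)]\,d\theta\ge E[c\cdot M(a+r)]\int_0^1\Big(1-\frac{\epsilon\theta}2\Big)d\theta .\qquad\square$$

### 2.3 Performance guarantees

The cost of FEL is a sum of $st$ independent terms $\frac1s\,c_j\cdot M(c_{1\ldots j-1}+r_i)$. Each lies in an interval of length $D/s$ with left endpoint $f(c_j)/s$. As in [8], we finish with standard tail bounds. If $X$ is a sum of $N$ independent variables in $[0,w]$ and $u>0$, then

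$$\Pr[X\ge EX+u]\le\exp\Big(-\frac{2u^2}{Nw^2}\Big), \tag{3}$$

$$\Pr[X\ge EX+u]\le\exp\Big(-\frac{u^2}{w(2EX+2u/3)}\Big). \tag{4}$$

These are Hoeffding's inequality [7] and the multiplicative Chernoff bound [10, Theorem 2.3]. We apply them to $X=\text{cost}_t-\sum_jf(c_j)$, with $N=st$ and $w=D/s$.

*Proof (of Theorem 1).* Sum Lemma 1 over $j$, with $a=c_{1\ldots j-1}$ and $c=c_j$. The values of $F$ telescope, so (1) and $|r|_\infty\le1/\epsilon$ give

$$E[\text{cost}_t]\le\text{min-cost}_t+D(\epsilon t/4+1/\epsilon).$$

By (3), the cost exceeds its mean by $3\epsilon tD/4$ with probability at most $e^{-9st\epsilon^2/8}$. □

*Proof (of Theorem 2).* Each coordinate of $r$ exceeds $v$ in absolute value with probability $e^{-\epsilon v/2}$. Hence

$$E|r|_\infty\le\int_0^\infty\min(1,ne^{-\epsilon v/2})\,dv=2(1+\ln n)/\epsilon .$$

Put $K=\text{min-cost}_t+2D(1+\ln n)/\epsilon$ and $m=K/(1-\epsilon/4)$. Summing Lemma 2 and using (1) gives $E[\text{cost}_t]\le m$. Since each $f(c_j)\ge0$, we also have $EX\le m$.

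Apply (4) with $u=\epsilon m/2$. Except with probability at most $e^{-s\epsilon^2m/(12D)}\le e^{-s\epsilon^2K/(12D)}$,

$$\text{cost}_t\le\frac{1+\epsilon/2}{1-\epsilon/4}\,K\le(1+\epsilon)K\le(1+\epsilon)\,\text{min-cost}_t+4D(1+\ln n)/\epsilon,$$

where the last two steps use $\epsilon\le1$. □

## 3 Other perturbations

This section is not needed for the theorems. It shows that Lemma 1 does not depend on the overlap between $\mu$ and its translates, on which the original proof rests.

**Corollary 1.** *Suppose the coordinates of $r$ are independent and integrable, with densities at most $\epsilon/2$. Then Lemma 1 holds, and so does Theorem 1 with the term $1/\epsilon$ replaced by $E|r|_\infty$.*

*Proof.* Reduce to $c=\pm e_i$ and condition as before. The function

$$g(\theta)=\phi(\theta)+c\cdot M(z+\theta c)-\phi(\theta+1)$$

is nonnegative, because the tangent lies above $\phi$. The calculation in Lemma 1 shows that $\int_0^Lg\le D/2$ for every $z$ and $L$. Hence $\int_{\mathbb R}g\le D/2$, and $E[g(\theta)]\le\epsilon D/4$. The proof of Theorem 1 now applies unchanged. □

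For example, let each coordinate be uniform on $\bigcup_{k=0}^{q-1}[2k,2k+1]$, and let $\epsilon=2/q$. The variation distance between $\mu$ and its translate by $e_i$ is 1, so the overlap bound gives only linear regret. Corollary 1 still gives $D(\epsilon t+4/\epsilon)$.

## 4 Conclusions and Related Work

Perturbing the leader goes back to Hannan [5]. We know of two earlier routes to Theorem 1.

The first is that of Kalai and Vempala [8, 9], whose outline remains the standard one (see, e.g., [6]). It replaces the fresh samples by a single perturbation and introduces a player who sees the next cost. It bounds that player by the "be the leader" inequality, treating the perturbation as an extra period. It then couples the two players and estimates the overlap of two $n$-dimensional cubes. We keep their estimate (1), a telescoping sum and the final tail bound. Lemma 1, a comparison of chords of a function of one variable, replaces the rest. Their proof is already short, so the saving is more in ingredients than in lines.

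The second route is the smoothing analysis of Abernethy, Lee, Sinha and Tewari [1], from which we take the potential $F$. It shows that $F$ is differentiable, identifies its gradient with the expected leader, and bounds a Bregman divergence through a Hessian or a Lipschitz constant for the gradient. For the cube, such a constant is given by Duchi, Bartlett and Wainwright [3, Appendix E]. Lemma 1 bounds the same divergence without differentiating $F$ or proving a smoothness estimate.

The individual tools are familiar. Equation (2) is the envelope theorem, and finite-difference formulas for cube averages are classical in Steklov smoothing (see [11]). Passing to extreme cost vectors is common in minimax analyses such as [12]. Agarwal, Gonen and Hazan [2] and Suggala and Netrapalli [13] vary one noise coordinate at a time for nonconvex costs, within the be-the-leader framework and at the price of factors of $n$. Anti-concentration conditions on the noise appear in [4]. Lemma 2 is the density-ratio argument of [8] integrated along the step, and we claim no new idea for it. What we have not seen elsewhere is the proof of Lemma 1, which reduces to an axis first and then evaluates both sides exactly.

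This exact evaluation halves the per-period loss $\epsilon D/2$ of [8], and the constant $1/4$ cannot be improved. For $\epsilon\le1$, Lemma 1 is an equality when $n=1$, $S=[0,D]$, $a=0$ and $c=1$. It would be interesting to find a similar reduction for Theorem 2. The obstacle is that the vertices $\pm e_i$ need not give nonnegative costs on $S$.

## References

[1] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 807–823, 2014.

[2] N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. arXiv:1810.07362.

[3] J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. arXiv:1103.4296.

[4] M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis and J. Wortman Vaughan. Oracle-efficient online learning and auction design. *FOCS*, 2017.

[5] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* III, 97–139, 1957.

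[6] J. Hartline. The economics of no-regret learning algorithms. arXiv:2601.22079.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] A. Kalai and S. Vempala. Geometric algorithms for online optimization. MIT technical report, 2002.

[9] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

[10] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, 195–248, Springer, 1998.

[11] V. Norkin, A. Pichler and A. Kozyriev. Constrained global optimization by smoothing. arXiv:2308.08422.

[12] A. Rakhlin, O. Shamir and K. Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870.

[13] A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. arXiv:1903.08110.
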